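\documentclass{article}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ticks}{\mathrm{ticks}}

\begin{document}

\title{Near-Uniform Sampling from Distributed Sliding Windows:\\
A Square-Root Saving in the Number of Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinator must hold a random sample of size $s$ from the last $w$ elements to arrive at $k$ distributed sites, where $k,s\le w$. The best known protocol sends $O(ks\log(w/s))$ messages per $w$ arrivals, and the factor $ks$ has been regarded as necessary. We show that it is caused by the demand for exact uniformity. If the sample at each time may be at total variation distance $\delta\le 1/w$ from uniform, then an expected
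\[
O\bigl(s\sqrt{k\log w\log(1/\delta)}+s\log^2 w\log(1/\delta)\bigr)
\]
messages per window suffice on every stream that is fixed in advance. In the standard model, where sites do not read clocks, we prove that this is optimal up to a constant factor when $k$ is at least a large constant times $\log^3w\log(1/\delta)$ and $sk\le w^{1-\Omega(1)}$. In this range, inverse polynomial error costs $\Theta(s\sqrt k\log w)$ messages per window, while zero error costs $\Omega(sk)$.
\end{abstract}

\section{Introduction}

In the continuous distributed streaming model \cite{cmy08}, elements arrive at $k$ sites, and a coordinator has to keep a summary of all the streams up to date while exchanging few messages with the sites. A uniform random sample is among the most useful summaries, since it can be maintained before the queries are known. For a sample of size $s$ from all $n$ elements seen so far, Tirthapura and Woodruff \cite{tw} determined the message complexity to be $\Theta(k\log(n/s)/\log(1+k/s))$; see also \cite{cmyz}. The parameters $k$ and $s$ essentially add.

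Often only recent data matter, and the sample should come from the \emph{window} of the last $w$ elements to arrive anywhere in the system. Here $k$ and $s$ multiply. Cormode, Muthukrishnan, Yi and Zhang \cite{cmyz} gave a protocol with $O(ks\log(w/s))$ messages per window, and a lower bound of $\Omega(ks\log(w/(ks)))$ for exact samples. On this basis the problem is described in \cite{tw} as one where no improvement is available.

The reason for the product seems robust. A uniform sample sometimes contains the oldest element of the window. That element expires with the next arrival, wherever it occurs, so all $k$ sites must be ready to speak. Using an approximate window does not obviously help: a relative error $\varepsilon$ in its length can move the distribution of the sample by about $s\varepsilon$. We show that the product can nevertheless be avoided, even when the permitted error is far smaller than the probability of any single element.

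\medskip\noindent{\bf Notation.} Logarithms are to base 2, except for $\ln$. Asymptotic notation refers to $w\to\infty$, with $k$, $s$ and $\delta$ allowed to depend on $w$.

\subsection{Our Results}

A protocol has \emph{error} $\delta$ if, on every stream fixed in advance and at every time after the first window has filled, its sample is within total variation distance $\delta$ of uniform. Costs are expected numbers of messages per $w$ arrivals. Figure~\ref{fig:results} summarizes the bounds.

\medskip\noindent{\bf New Algorithm.} For $k,s\le w$ and $\delta\le1/w$, we give a protocol with error $\delta$ and cost
\[
O\bigl(s\sqrt{k\log w\log(1/\delta)}+s\log^2 w\log(1/\delta)\bigr)
\]
(Theorem~\ref{thm:ub}). For $\delta=w^{-c}$ with $c\ge1$ constant and $k\ge\log^4w$, this is $O(s\sqrt k\log w)$. Messages have $O(1)$ words, and a site stores $O(\log w)$ words. We do not optimize the memory of the coordinator.

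There are two ideas. First, the sample contains one of the $\Delta$ oldest elements with probability only about $s\Delta/w$. So it should be enough to count arrivals to within $\Delta$ with that probability. A randomized counter of this accuracy costs about $\sqrt k\,w/\Delta$ messages per window, and the product is $s\sqrt k$ at each of the $\log w$ scales of $\Delta$. We show how to combine counters of random accuracy into a sample whose error is exponentially small.

Second, the scales are not all expensive on the same stream. We build counters that predict the arrival rate of each site and pay mostly for mispredictions. On every stream, the suitably measured mispredictions sum to a constant over all scales. This saves a further factor of $\sqrt{\log w}$.

\medskip\noindent{\bf Lower Bound.} Suppose that $\delta\le 1/w$, that $k\ge C_0\log^3w\log(1/\delta)$ for a large constant $C_0$, and that $sk\le w^{1-\gamma}$ for a constant $\gamma>0$. Then every protocol with error $\delta$ has cost $\Omega(s\sqrt{k\log w\log(1/\delta)})$ (Theorem~\ref{thm:lb}). Thus the dependence on all four parameters is tight in this range. The bound allows messages of any length and shared randomness. As in \cite{hyz}, it assumes that sites do not read clocks.

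\medskip\noindent{\bf Sampling Without Feedback.} The protocol of \cite{tw} has the attractive property that the coordinator never has to wake a site. At the price of a factor $\sqrt{\log w}$, we obtain a protocol in which the coordinator sends nothing at all after initialization (Theorem~\ref{thm:oneway}).

\begin{figure}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Error & Upper bound & Lower bound\\
\hline\hline
$0$ & $O(sk\log(w/s))$ \cite{cmyz} & $\Omega(sk)$ (\cite{cmyz}; Proposition~\ref{prop:exact})\\
\hline
$w^{-c}$ & $O(s\sqrt k\log w)$ & $\Omega(s\sqrt k\log w)$\\
\hline
$\delta\le 1/w$ & $O(s\sqrt{k\log w\log(1/\delta)})$ & $\Omega(s\sqrt{k\log w\log(1/\delta)})$\\
\hline
\end{tabular}
\caption{Messages per window. The last two rows are new. They assume $sk\le w^{1-\gamma}$ and $k\ge C_0\log^3w\log(1/\delta)$.}
\label{fig:results}
\end{center}
\end{figure}

\subsection{Related Work}

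Sampling from a sliding window over a single stream was studied in \cite{bdm,boz}. The distributed window sampler of \cite{cmyz} is the closest earlier work, and it has been used as a subroutine for entropy monitoring \cite{cz}. Later work on distributed sampling treats weights \cite{jstw} and $L_p$ sampling \cite{lswxz} over the entire stream. Inverse polynomial error is the usual meaning of ``perfect'' in the literature on $L_p$ sampling. Jayaram, Woodruff and Zhou \cite{jwz} separated it from zero error for space in turnstile streams. Our results give a polynomial separation for communication and plain uniform sampling.

That randomization saves a factor $\sqrt k$ in distributed counting is due to Huang, Yi and Zhang \cite{hyz}, and our rounded counters are a variant of theirs. Removing bias by running a finer approximation with a smaller probability is the principle of the multilevel estimators of Rhee and Glynn \cite{rg}. Predicted rates have been used in monitoring before \cite{cg05,wgz}, with savings on predictable inputs. That \emph{every} sequence is predictable at most scales was shown by Drucker \cite{drucker}; see also \cite{fkt,qv}. Lemma~\ref{lem:telescope} adapts their telescoping argument. Qiao and Valiant \cite{qv} proved a matching lower bound for prediction by spreading variance evenly over scales, and our hard input shares that feature.

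\medskip\noindent{\bf Roadmap.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} describes the algorithm and proves it correct, and Section~\ref{sec:ub} counts its messages. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:oneway} gives the protocol without feedback.

\section{Model}
\label{sec:model}

We use the model of \cite{hyz}. Elements arrive one at a time, each at one of $k$ sites. We identify an element with its position $1,2,\ldots$ in the global order, which the sites are not told. Each site has a two-way channel to the coordinator, and all communication caused by an arrival ends before the next arrival. Apart from initialization, a party acts only on receiving an element or a message, and no party reads a clock. The stream is independent of the random choices of the protocol. A word holds an element or $O(\log w)$ bits.

At time $t$, that is, after arrival $t$, the \emph{age} of element $u$ is $t-u$. The window $W$ consists of the elements of age less than $w$. A protocol has error $\delta$ if, for every stream and every $t\ge w$, the sample held at time $t$ is within total variation distance $\delta$ of a uniformly random $s$-subset of $W$. It \emph{uses $\mu$ messages per window} if its expected number of messages on every stream of length $n$ is at most $\mu_0+\mu n/w$, where $\mu_0$ does not depend on $n$.

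\section{Algorithm}
\label{sec:algo}

Let $k,s\le w$ and $0<\delta\le1/w$. If $w$ is bounded or $\log(1/\delta)\ge w$, forwarding every element meets our bound, so assume otherwise. Let $T=2^A$ be the power of two with $\log w\le T<2\log w$. Let $L=C\ln(1/\delta)$ for a large constant $C$. By adding idle sites, we arrange that
\[
T\text{ divides }k,\qquad T^3L\le k\le w^2 .
\]
We will meet $w^{O(1)}$ bad events, each of probability $e^{-\Omega(L)}$. We call such events \emph{negligible}, and choose $C$ so that their union has probability at most $\delta w^{-10}$.

It is convenient to restart periodically. Put $R=w^4$. Each site sends a signal after every $\lceil R/k\rceil$ local arrivals, and an \emph{era} ends at every $2k$-th signal. An era therefore has between $R$ and $6R$ elements. A fresh instance of the algorithm starts with each era, runs for two eras, and supplies the sample during the second of them. The first instance also serves the first era. From now on we describe one instance, which sees $N\le12R$ elements.

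\subsection{Sampling with Approximate Counters}
\label{sec:sampler}

Counter $j$ gives the coordinator a value $C_j(t)$ at each time $t$. It is \emph{accurate} if $|C_j(t)-t|\le\Delta_j$ for all $t\le N$, where
\[
\Delta_0=0,\qquad \Delta_j=c_12^j\sqrt{kL/T}\quad(j\ge1),
\]
and $c_1\ge1$ is an absolute constant. Note that $\Delta_1\ge L$. Counter $0$ reports every arrival. The others are built in Section~\ref{sec:counter}. Let $m$ be the largest index with $\Delta_m\le w/(32s)$. If $m=0$, we forward every element, at a cost of $w=O(s\sqrt{kL/T})$ per window. Otherwise $1\le m\le T$ and $s\le w/32$.

The sample is produced by $s$ \emph{draws}. At initialization, each draw independently picks a \emph{level}. It picks $j\in\{0,\ldots,m-1\}$ with probability
\[
\pi_j=16\Delta_{j+1}/w,
\]
and picks $m$ otherwise. This is possible because $\sum_j\pi_j\le32\Delta_m/w\le1$. The system runs all counters from the smallest chosen level up to $m$.

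Each draw has a \emph{base pool}, which every element joins with probability $L/w$. A draw of level $j<m$ also has an \emph{edge pool}, which every element joins with probability $L/\Delta_{j+1}$. All memberships are independent. To implement this, the coordinator announces the sum of the pool rates, rounded up to a power of two and capped at $1$. Sites forward elements with that probability, and the coordinator assigns them to pools with the appropriate conditional probabilities. With each forwarded element it stores the values of the running counters just after that arrival.

At time $t$, define
\[
W_j=\{u\le t:\ C_{j'}(t)-C_{j'}(u)+2\Delta_{j'}<w\text{ for some }j'\text{ with }j\le j'\le m\}.
\]
These are the elements that counters $j,\ldots,m$ certify to be in the window. If those counters are running, the coordinator can test any forwarded element for membership in $W_j$ and in $W_{j+1}$. Whenever its state changes, it recomputes the sample by Algorithm~\ref{alg:draw}.

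\begin{algorithm}[h]
\caption{Computing the sample at the coordinator.}
\label{alg:draw}
$P\gets\emptyset$\;
\For{each of the $s$ draws in turn}{
 Let $j$ be its level, and let $w'=w-|P|$\;
 \If{$j<m$}{
  Let $F$ be the set of members of its edge pool in $W_j\setminus(W_{j+1}\cup P)$\;
  If $|F|\le8L$, select at most one member of $F$, each with probability $w/(16Lw')$\;
 }
 If nothing was selected, select a uniform member of its base pool in $W_m\setminus P$, or anything if there is none\;
 Add the selected element to $P$\;
}
\Return $P$\;
\end{algorithm}

The first selection is well defined, since $w'\ge w/2$.

\subsection{The Counters}
\label{sec:counter}

Fix $j\ge1$, and put $\tau=2^j$ and $\ell=k\tau$. Each counter uses its own random choices.

\medskip\noindent{\bf Ticks and phases.} Every arrival is independently a \emph{tick} with probability $1/\tau$, and ticks are reported. Every $(k/T)$-th tick is a \emph{checkpoint}, and every $k$-th tick ends a \emph{phase}. At the start of a phase, which we call its checkpoint $0$, the coordinator polls all sites and learns the exact count. Let $p_i$ be the number of arrivals at site $i$ in the previous phase, or $0$ in the first phase. Put $\omega_i=p_i+\tau$. Split the number of arrivals at site $i$ so far in the current phase as $x_i+y_i$, where $x_i$ counts the first $2\omega_i$ of them and $y_i$ is the \emph{surplus}. We estimate $\sum_iy_i$ and $\sum_ix_i$ separately.

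\medskip\noindent{\bf The surplus.} A \emph{rounded counter with step $r$} for a growing quantity $y$ chooses $U$ uniformly in $[0,r)$ and reports $\lfloor(y+U)/r\rfloor$ whenever it changes. The estimate $r\lfloor(y+U)/r\rfloor$ is unbiased, lies in an interval of length $r$, and is exact when $y=0$. The expected number of reports is at most $y/r$. Site $i$ uses a rounded counter with step $\tau/\sqrt T$ for the first $T\tau$ units of $y_i$, and an independent one with step $\tau$ for the rest.

\medskip\noindent{\bf Layers.} For $a=0,\ldots,A$, layer $a$ has a reference checkpoint $c_a$, initially $0$. At checkpoint $c$ it predicts $x_i(c)$ to be
\[
\hat x_{i,a}=x_i(c_a)+p_i(c-c_a)/T .
\]
Cut the line into cells of length $\omega_i2^{-a}$. Let $X_{i,a}$ be the point nearest to $\hat x_{i,a}$ in the closure of the cell containing $x_i(c)$. Then
\[
|X_{i,a}-x_i(c)|\le e_{i,a}:=\min\{|\hat x_{i,a}-x_i(c)|,\ \omega_i2^{-a}\}.
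\]
To \emph{reset} layer $a$ is to set $c_a=c$. A site \emph{follows} layer $a$ by reporting whenever $x_i$ changes cell and by being polled at each reset. The coordinator knows $X_{i,a}$ for every follower.

At the start of the phase, for each $a<A$, site $i$ joins a set $S_a$ independently with probability
\[
\rho_{i,a}=\min\{1,\ 2^{-3a/2}\omega_i/\tau\},
\]
and tells the coordinator. Members of $S_a$ follow layers $a$ and $a+1$. Since $\rho_{i,0}=1$, all sites follow layer $0$. The estimate of $\sum_ix_i(c)$ is
\[
Z=\sum_iX_{i,0}+\sum_{a=0}^{A-1}\sum_{i\in S_a}\frac{X_{i,a+1}-X_{i,a}}{\rho_{i,a}} .
\]

\medskip\noindent{\bf When to reset.} Layer $0$ is never reset, and layer $A$ is reset at every checkpoint. For $0<a<A$, we want to keep
\[
V_a=\sum_{i:\,\rho_{i,a}<1}\frac{e_{i,a}^2}{\rho_{i,a}}
\qquad\text{from greatly exceeding}\qquad
\theta_a=2^{-a/8}\,\frac{k\tau^2}{T}.
\]
At the start of the phase, site $i$ independently becomes a \emph{sentinel} with probability $\rho_i^*=\min\{1,\omega_i/(T\tau)\}$. Sentinels are polled at every checkpoint. Let $\hat V_a$ be the sum of the sentinels' terms in $V_a$, each divided by $\rho_i^*$. Layer $a$ is reset when $\hat V_a>2\theta_a$. Resets take place before $Z$ is computed.

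\medskip
The value $C_j(t)$ is the sum of the exact count at the start of the phase, the estimates of $\sum_ix_i$ and $\sum_iy_i$ at the last checkpoint, and $\tau$ times the number of ticks since that checkpoint.

\subsection{Correctness}

We first isolate two properties of the ticks and the sentinels.

\begin{itemize}
\item[(G1)] Every interval $I$ of arrivals has $\bigl|\tau\cdot\ticks(I)-|I|\bigr|\le\sqrt{|I|\tau L}+\tau L$.
\item[(G2)] For every $0<a<A$ and every choice of checkpoints $c_a<c$ in a phase, $V_a\le\theta_a$ implies $\hat V_a\le2\theta_a$, and $V_a\ge4\theta_a$ implies $\hat V_a>2\theta_a$.
\end{itemize}

Failure of (G1) is negligible by Bernstein's inequality. Under (G1), a complete phase has length $\ell(1+O(\sqrt{L/k}))\in[\ell/2,2\ell]$, and consecutive checkpoints are between $\ell/(2T)$ and $2\ell/T$ apart. The upper bounds also hold for incomplete stretches. In particular,
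\begin{equation}
\label{eq:omega}
\textstyle\sum_i\omega_i\le3\ell=3k\tau .
\end{equation}

For (G2), fix the ticks. Then $\hat V_a$ is a sum of independent nonnegative terms with mean $V_a$. If $\rho_{i,a}<1$, then $\omega_i<2^{3a/2}\tau$ and $e_{i,a}^2/\rho_{i,a}\le2^{-a/2}\omega_i\tau$. Hence each term of $\hat V_a$ is at most $T\tau^2$, whether or not $\rho_i^*=1$. Since $\theta_a\ge L\cdot T\tau^2$, a Chernoff bound shows that failure of (G2) is negligible.

\begin{lemma}
\label{lem:accurate}
For a suitable constant $c_1$, the event that some counter is inaccurate is negligible.
\end{lemma}

\begin{proof}
Fix ticks and sentinels satisfying (G1) and (G2). This determines all resets and all $X_{i,a}$, and leaves the sets $S_a$ and the rounded counters independent. We show that each of the three sources of error is $O(\tau\sqrt{kL/T})$.

For the ticks since the last checkpoint, this follows from (G1). For the surplus, at most $2k/T$ sites have $y_i>T\tau$. The squared steps of the rounded counters in use therefore sum to at most $3k\tau^2/T$, and Hoeffding's inequality applies.

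Since $X_{i,A}=x_i(c)$, the estimate $Z$ has mean $\sum_ix_i(c)$. After the resets, $V_a\le4\theta_a$ for $0<a<A$. The same formula gives $V_0=V_A=0$. Using $\rho_{i,a+1}\le\rho_{i,a}$, the variance of $Z$ is at most
\[
\sum_{a<A}\ \sum_{i:\,\rho_{i,a}<1}\frac{2e_{i,a}^2+2e_{i,a+1}^2}{\rho_{i,a}}\le4\sum_aV_a=O(k\tau^2/T).
\]
Each random term of $Z$ has absolute value at most $2\omega_i2^{-a}/\rho_{i,a}\le2\tau\sqrt T$. By Bernstein's inequality, outside a negligible event the error is $O(\tau\sqrt{kL/T}+\tau L\sqrt T)$. The first term dominates because $k\ge T^3L$.
\end{proof}

\begin{lemma}
\label{lem:sample}
The algorithm has error at most $\delta$.
\end{lemma}

\begin{proof}
Fix $t\ge w$ and the random choices of all counters, including those that are not run. Suppose that they are accurate. Counter $j$ certifies every element of age less than $w-4\Delta_j$, and none of age at least $w$. So
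\[
W=W_0\supseteq W_1\supseteq\cdots\supseteq W_m,\qquad |W\setminus W_j|\le4\Delta_j .
\]
Consider one draw, conditioned on the earlier ones having produced $P\subseteq W$. Its level and pools are independent of this conditioning. Below, $\epsilon=e^{-\Omega(L)}$.

Let $u\in W_j\setminus(W_{j+1}\cup P)$ with $j<m$. Given that the level is $j$ and $u$ is in the edge pool, the expected number of other members of $F$ is at most $4L$. So $|F|\le8L$ with probability at least $1-\epsilon$. Also,
\[
\pi_j\cdot\frac{L}{\Delta_{j+1}}\cdot\frac{w}{16Lw'}=\frac1{w'} .
\]
Hence $u$ is selected from the edge pool with probability between $(1-\epsilon)/w'$ and $1/w'$.

It follows that the base pool is consulted with probability at least $|W_m\setminus P|/w'$. Since $|W_m\setminus P|\ge w/2$, the base pool meets this set with probability at least $1-\epsilon$. By symmetry it then supplies a uniform member. Thus \emph{every} element of $W\setminus P$ is selected with probability at least $(1-\epsilon)/w'$.

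Every ordered tuple of $s$ distinct elements of $W$ therefore receives at least $(1-\epsilon)^s$ times its uniform probability. The total variation distance is at most $s\epsilon$. Adding the probability of an inaccurate counter completes the proof.
\end{proof}

\section{Analysis of the Algorithm (Upper Bound)}
\label{sec:ub}

Let $K_j$ be the expected number of messages of counter $j$ when it is run. A phase of a counter costs $O(k)$ when predictions are good, and may cost $kT$ when they are bad. We show that, averaged over all counters, it costs $O(k)$.

Let element $u$ occupy the real interval $(u-1,u]$. For any real interval $I$, let $n_i(I)$ be the length of the part of $I$ occupied by elements of site $i$. Define
\[
M_i(I)=1+\frac{k\,n_i(I)}{|I|},\qquad \Phi(I)=\frac1k\sum_i\sqrt{M_i(I)} .
\]
For an interval $Q$, let $g_d(Q)$ be $\Phi(Q)$ minus the average of $\Phi$ over the $2^d$ equal parts of $Q$. By concavity, $g_d(Q)\ge0$. The \emph{roughness} of $Q$ is
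\[
G(Q)=\sum_{d\ge0}2^{-d/8}g_d(Q).
\]

\begin{lemma}
\label{lem:telescope}
For every stream of length $N$,
\[
\sum_{j=1}^m\int_{-\infty}^{\infty}G\bigl((y,y+8k2^j]\bigr)\,dy=O(N).
\]
\end{lemma}

\begin{proof}
Put $\Psi(h)=\int(\Phi((y,y+h])-1)\,dy$. Since $0\le\sqrt M-1\le(M-1)/2$ for $M\ge1$, we have $0\le\Psi(h)\le N/2$. By translation invariance,
\[
\int g_d((y,y+h])\,dy=\Psi(h)-\Psi(h2^{-d}).
\]
Summed over $h=8k2^j$, these differences telescope to at most $dN/2$. Finally, $\sum_dd2^{-d/8}$ converges.
\end{proof}

Resets happen at irregular times, so we must bound deviations on arbitrary intervals by deviations on dyadic ones. Let $\nu$ be a probability measure on $[0,1]$ without atoms, and let $f(I)=\nu(I)-|I|$. For a dyadic interval $D$, put $u(D)=\nu(D)/|D|$. Let $h_d$ be the average of $\min\{(u(D)-1)^2,|u(D)-1|\}$ over the dyadic intervals of length $2^{-d}$, and let
\[
H_a=\sum_{d\ge a}2^{-(d-a)/2}h_d .
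\]

\begin{lemma}
\label{lem:variation}
For every $a\ge0$ and every family of disjoint intervals $I\subseteq[0,1]$ of length at most $2^{-a}$,
\[
\sum_I\min\{|f(I)|,2^{-a}\}^2=O(2^{-a}H_a).
\]
\end{lemma}

\begin{proof}
Put $\psi(D)=\min\{f(D)^2,|D||f(D)|\}$. The sum of $\psi(D)$ over dyadic $D$ of length $2^{-d}$ is $2^{-d}h_d$. So it suffices to charge the left side to dyadic intervals of lengths $2^{-d}\le2^{-a}$, in such a way that each receives $O(2^{(d-a)/2}\psi(D))$.

Take $I$ with $\lambda=\min\{|f(I)|,2^{-a}\}>0$, and choose $d_0$ with $\lambda/16<2^{-d_0}\le\lambda/8$. Cutting at multiples of $2^{-d_0}$ splits $I$ into a middle part and at most two end pieces. Each end piece lies in a dyadic interval of length $2^{-d_0}$. The middle part is a union of at most two dyadic intervals of each length $2^{-d}$, $a\le d\le d_0$.

Case I: some end piece $I'$ has $|f(I')|\ge\lambda/4$. Since $f(I')\ge-\lambda/8$, this means $\nu(I')\ge\lambda/4$. The dyadic interval $D\supseteq I'$ of length $2^{-d_0}$ then has $\nu(D)\ge2|D|$, so $\psi(D)\ge|D|\nu(D)/2$. Charge $\lambda^2\le64|D|\nu(I')$ to $D$. The end pieces are disjoint, so $D$ receives at most $128\psi(D)$ in this way.

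Case II: otherwise, $|f|\ge\lambda/2$ on the middle part. One of its dyadic intervals $D$, say of length $2^{-d}$, has $|f(D)|=\Omega(2^{-(d-a)/4}\lambda)$. Also $\lambda<16|D|$. Together these give $\lambda^2=O(2^{(d-a)/2}\psi(D))$. Charge this to $D$. Since $D\subseteq I$, it is charged at most once in this way.
\end{proof}

\begin{lemma}
\label{lem:phase}
Fix ticks satisfying (G1). Counting only executions in which (G2) holds, every phase costs $O(kT)$ messages in expectation. If the phase is complete, is not the first, and lies together with its predecessor in an interval $Q$ of length $8\ell$, then it costs $O(k+kT\,G(Q))$.
\end{lemma}

\begin{proof}
By (\ref{eq:omega}), the expected number of sentinels is $O(k/T)$, and that of followers of layer $a$ is $O(k2^{-3a/2})$. A follower changes cell at most $2^{a+1}$ times. So the initial poll, the ticks, the sentinels, the cell reports and the resets of layer $A$ cost $O(k)$ in total. Two costs remain.

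The surplus costs at most
\begin{equation}
\label{eq:surplus}
2k+\sum_i\sqrt T\min\{y_i/\tau,T\}\le2k+T\sum_i\sqrt{y_i/\tau},
\end{equation}
which is $O(kT)$ by Cauchy--Schwarz. A reset of layer $a$ costs $O(k2^{-3a/2})$ in expectation, because reset times are independent of the sets $S_a$. Each layer has at most $T$ resets, which proves the first claim.

For the second claim, fix sentinels satisfying (G2). Write $M_i=M_i(Q)$ and $\bar\omega_i=\tau M_i$. Let $\nu_i$ be the measure $I\mapsto n_i(I)+|I|/k$ on $Q$, divided by its total mass $8\bar\omega_i$. Identify $Q$ with $[0,1]$ to define $f_i$, $h_{i,d}$ and $H_{i,a}$ as above. We continue to measure $|I|$ in elements. Then $u(D)=M_i(D)/M_i$, which averages to $1$ over the parts of each size. Since $(\sqrt u-1)^2\ge\frac16\min\{(u-1)^2,|u-1|\}$ for $u\ge0$,
\begin{equation}
\label{eq:gap}
\sum_i\sqrt{M_i}\,h_{i,d}\le12k\,g_d(Q).
\end{equation}
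By the definitions, $\omega_i\le8\bar\omega_i$ and $y_i\le8\bar\omega_i$, and for $I\subseteq Q$,
\begin{equation}
\label{eq:count}
n_i(I)=8\bar\omega_if_i(I)+(\bar\omega_i-\tau)|I|/\ell .
\end{equation}
Apply (\ref{eq:count}) to the previous phase and to the current one, and use Lemma~\ref{lem:variation} with $a=0$. Both $\omega_i$ and the final value of $x_i+y_i+\tau$ are equal to
\begin{equation}
\label{eq:predict}
\bar\omega_i\Bigl(1+O\bigl(\sqrt{H_{i,0}}+\sqrt{L/k}\bigr)\Bigr).
\end{equation}
Call site $i$ \emph{smooth} if $H_{i,0}$ is below a small absolute constant, chosen so that both quantities are within $10\%$ of $\bar\omega_i$. A smooth site has no surplus. So (\ref{eq:surplus}) is $O(k+T\sum_i\sqrt{M_i}H_{i,0})$.

Now fix $0<a<A$. Each reset ends an interval $I$ that began at the previous reference checkpoint, and these intervals are disjoint. At most $2^{a+1}$ of them are longer than $\ell2^{-a}$, and those resets cost $O(k2^{-a/2})$. Call the other intervals \emph{short}. Let $e_i(I)$ be the value of $e_{i,a}$ just before the reset. We claim that
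\begin{equation}
\label{eq:site}
\sum_{I\text{ short}}e_i(I)^2=O\Bigl(\omega_i^2\bigl(2^{-a}(H_{i,a}+H_{i,0})+L/k\bigr)\Bigr).
\end{equation}
For any site, the prediction errors on disjoint intervals sum to at most $2\omega_i+p_i$ in absolute value. So the left side is at most $3\omega_i^22^{-a}$, which proves (\ref{eq:site}) for sites that are not smooth. For a smooth site, (\ref{eq:count}) writes the prediction error on $I$ as
\[
8\bar\omega_if_i(I)+(\bar\omega_i-\omega_i)\frac{|I|}{\ell}+p_i\frac{|I|-\tau\cdot\ticks(I)}{\ell}.
\]
We bound the sum of squares of each term separately. For the first, capped at $\omega_i2^{-a}$, use Lemma~\ref{lem:variation}. For the second, use (\ref{eq:predict}) and $\sum_I(|I|/\ell)^2\le2^{1-a}$. For the third, (G1) and $|I|\ge\tau L$ give a square of $O(\omega_i^2|I|\tau L/\ell^2)$, and these sum to $O(\omega_i^2L/k)$. This proves (\ref{eq:site}).

By (G2), every reset has $V_a>\theta_a$. Call site $i$ \emph{light} if $\omega_i<2^{3a/2}\tau$. The resets that end short intervals thus have expected cost at most
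\[
O(k2^{-3a/2})\cdot\frac{2^{3a/2}\tau}{\theta_a}\sum_{i\text{ light}}\sum_{I\text{ short}}\frac{e_i(I)^2}{\omega_i}.
\]
Substitute (\ref{eq:site}), and use $\omega_i/\tau\le2^{3a/4}\sqrt{8M_i}$ for light sites together with (\ref{eq:omega}). The cost is
\[
O\Bigl(T2^{-a/8}\sum_i\sqrt{M_i}(H_{i,a}+H_{i,0})+2^{a/8}TL\Bigr).
\]
The last terms sum over $a<A$ to $O(T^{9/8}L)=O(k)$. Moreover,
\[
\sum_{a\ge0}2^{-a/8}(H_{i,a}+H_{i,0})=O\Bigl(\sum_d2^{-d/8}h_{i,d}\Bigr).
\]
By (\ref{eq:gap}), the resets and the surplus together cost $O(k+kT\,G(Q))$.
\end{proof}

\begin{lemma}
\label{lem:counters}
$\sum_{j=0}^m2^jK_j=O(NT+2^mkT)$.
\end{lemma}

\begin{proof}
We have $K_0=N$, so let $j\ge1$. A counter never sends more than $O(NkA)$ messages, so failures of (G1) and (G2) contribute $O(1)$. The first and last phases cost $O(kT)$. There are at most $2N/\ell$ other phases. Each lies with its predecessor in $(y,y+8\ell]$ for a set of $y$ of measure at least $4\ell$, and each such interval contains at most $16$ complete phases. Averaging Lemma~\ref{lem:phase} over $y$ gives
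\[
K_j=O\Bigl(kT+\frac N\tau+\frac T\tau\int G((y,y+8\ell])\,dy\Bigr).
\]
Multiply by $\tau=2^j$, sum over $j\le m\le T$, and apply Lemma~\ref{lem:telescope}.
\end{proof}

\begin{theorem}
\label{thm:ub}
For $k,s\le w$ and $0<\delta\le1/w$, there is a protocol with error $\delta$ that uses
\[
O\bigl(s\sqrt{k\log w\log(1/\delta)}+s\log^2w\log(1/\delta)\bigr)
\]
messages per window. Each message has $O(1)$ words, and each site stores $O(\log w)$ words.
\end{theorem}

\begin{proof}
The error is bounded by Lemma~\ref{lem:sample}. Counter $j$ is run with probability at most $32s\Delta_{j+1}/w$. For $j<m$ this is a union bound over the draws, and for $j=m$ it follows from the choice of $m$. By Lemma~\ref{lem:counters}, the counters of an instance have expected cost
\[
O\Bigl(\frac sw\sqrt{kL/T}\,(NT+2^mkT)\Bigr)=O\Bigl(\frac Nw\,s\sqrt{kLT}+kT\Bigr),
\]
where we used $s\Delta_m\le w$. The expected sum of the pool rates is at most $s(16m+1)L/w$. Forwarding therefore costs $O(NsTL/w)$, which is smaller.

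Each element is seen by at most two instances. The additive cost of $O(kT)$ per era, which includes the signals, is $O(1)$ per window. Finally, adding idle sites increased $k$ by $O(T^3L)$, which accounts for the second term of the bound. A site needs $O(1)$ words for each counter.
\end{proof}

When $k\ge\log^3w\log(1/\delta)$, one may instead take $R=\Theta(w)$. This adds $O(k\log w)$ messages per window, and makes the samples at times more than $12R$ apart independent. Keeping $P$ empty during the selections in Algorithm~\ref{alg:draw} gives sampling with replacement at the same cost.

\section{Lower Bound}
\label{sec:lb}

\begin{theorem}
\label{thm:lb}
There is an absolute constant $C_0$ such that the following holds for every fixed $\gamma>0$ and all sufficiently large $w$. Suppose that $0<\delta\le1/w$, $k\ge C_0\log^3w\log(1/\delta)$ and $sk\le w^{1-\gamma}$. Then every protocol with error $\delta$ uses $\Omega(s\sqrt{k\log w\log(1/\delta)})$ messages per window, even with shared randomness and messages of unbounded length.
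\end{theorem}

Before it can hold a nearly expired element, the coordinator must rule out unreported arrivals. Our input hides bursts of all sizes, so that silence from a site rules out little. We show that at every scale many sites must often be ``tight'', and that each message pays for only a limited amount of tightness over all scales together.

In this section $J=\lceil\log w\rceil$ and $L=\ln(1/\delta)$. We use the following fact: for an integer $\Delta\le w/s$, a uniform sample contains one of the $\Delta$ oldest elements of the window with probability at least
\begin{equation}
\label{eq:hit}
1-(1-\Delta/w)^s\ge s\Delta/(2w).
\end{equation}

\medskip\noindent{\bf The input.} The \emph{burst sizes} are the powers of two from $1$ to $b^*=w/(16J)$. There are at most $J$ of them. The stream is generated in rounds, whose boundaries are not announced. In each round, sites $1,\ldots,k$ in turn receive one element and a number of bursts. The number of bursts of size $b$ is Poisson with mean $1/(Jb)$, independently for all sites, rounds and sizes. A site thus receives at most $2$ elements per round in expectation. The $v$-th element at site $i$ is labelled $(i,v)$, so labels carry no further information.

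\medskip\noindent{\bf What the coordinator knows.} Consider the end of round $t$. Let $t_i$ be the last round in which site $i$ sent or received a message, or $0$ if there is none. Put $\alpha_i=t-t_i$. Given the random choices of the protocol, let $\sigma_i\in\{1,2,\ldots,\infty\}$ be the number of arrivals after round $t_i$ at which site $i$ would next speak if left alone. Let $X_i$ be its actual number of arrivals since round $t_i$, and let $r_i=\sigma_i-X_i\ge1$.

Let $\cG$ consist of the random choices of the protocol, all messages so far with their rounds, and the bursts of each site $i$ through round $t_i$. It determines the sample and all $\alpha_i$ and $\sigma_i$.

Given $\cG$, the later bursts of different sites are independent, and those of site $i$ have their original distribution conditioned on $X_i<\sigma_i$. Indeed, replace these bursts by any others with $X_i<\sigma_i$ for every $i$. By induction over the arrivals, no message changes. A value $X_i\ge\sigma_i$, on the other hand, would force a message. So the conditioning is on a product event.

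Let $m_i$ be the least integer with $\Pr[r_i\le m_i\mid\cG]\ge1/2$, or $\infty$ if $\sigma_i=\infty$. It is a function of $\sigma_i$ and $\alpha_i$.

\medskip\noindent{\bf Scales.} Put
\[
z^*=\frac{w}{32\max\{s\sqrt{kL},\,kJ\}},\qquad \beta=\min\{\gamma/2,\,1/10\}.
\]
The \emph{scales} are the powers of two in $[z^*w^{-\beta},z^*]$. There are $\Omega(J)$ of them, and at most $J$. Since $L\le k$, we have $z^*\ge w^\gamma/(32J)$. For large $w$, every scale $z$ therefore satisfies
\begin{equation}
\label{eq:scales}
z\ge\sqrt J,\qquad J^{3/2}z\le b^*,\qquad w^{-0.65}\le\frac{sz\sqrt{kL}}{w}\le1 .
\end{equation}
Site $i$ is \emph{$z$-loose} if there is a power of two $b_i$ with
\[
z\le b_i\le J^{3/2}z,\qquad b_i<m_i,\qquad \alpha_i\ge Jz^2/b_i .
\]
We take the largest such $b_i$. Otherwise the site is \emph{$z$-tight}. All of this is determined by $\cG$.

\begin{lemma}
\label{lem:many}
For every scale $z$ and round $t\ge w/k$, with probability $\Omega(sz\sqrt{kL}/w)$ at least $k/2$ sites are $z$-tight.
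\end{lemma}

\begin{proof}
Put $\Delta=z\sqrt{kL}/4800$. Let $Y$ be the largest age of a sampled element that arrived before the last $Jz$ rounds, or $-\infty$ if there is none. Correctness gives $\Pr[Y\ge w]\le\delta$.

The expected number of arrivals in the last $Jz$ rounds is at most $w/16$. Taking the exponential moment with parameter $1/b^*$ shows that there are $w/2$ or more with probability at most $e^{-6J}$. Together with (\ref{eq:hit}) and correctness, this gives
\begin{equation}
\label{eq:near}
\Pr[Y\ge w-\Delta]\ge s\Delta/(4w)-2/w .
\end{equation}
Let $\mathcal L$ be the event that more than $k/2$ sites are loose. By (\ref{eq:scales}) and (\ref{eq:near}), it suffices to show that $\Pr[\mathcal L\text{ and }Y\ge w-\Delta]=O(w^{-0.7})$.

For a loose site, let $N_i$ be its number of bursts of size $b_i$ in the last $\lceil Jz^2/b_i\rceil$ rounds. These rounds all come after $t_i$ and are among the last $Jz$. Before conditioning on $X_i<\sigma_i$, the variable $N_i$ is Poisson with mean $\kappa_i\in[z^2/b_i^2,\,2z^2/b_i^2]$, where we used $b_i\le Jz^2$. In particular $\kappa_i\le2$.

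Call the site \emph{free} if $N_i\le1$ and both values $0$ and $1$ of $N_i$ would keep $X_i<\sigma_i$. This holds if $N_i=0$ and $r_i>b_i$. Setting $N_i=0$ can only decrease $X_i$, so
\[
\Pr[N_i=0,\ r_i>b_i\mid\cG]\ge e^{-\kappa_i}\Pr[r_i>b_i\mid\cG]\ge e^{-2}/2 .
\]
Given $\cG$ in $\mathcal L$, a Chernoff bound yields at least $k/40$ free sites, except with probability $e^{-\Omega(k)}\le1/w$.

Let $\cH$ reveal $\cG$, the set of free sites, and all bursts except those counted by $N_i$ at free sites. Given $\cH$, these $N_i$ are independent Bernoulli variables with means
\[
q_i=\frac{\kappa_i}{1+\kappa_i}\in\Bigl[\frac{z^2}{3b_i^2},\,\frac23\Bigr].
\]
Moreover $Y=Y_0+\sum_{i\text{ free}}b_iN_i$, where $Y_0$ is determined by $\cH$. Fix $\cH$ with at least $k/40$ free sites.

Put $\lambda=\sqrt{L/k}/(20z)$, so that $\lambda b_i\le1/3$. Independently change each $N_i=0$ to $1$ with probability $\epsilon_i=\lambda z^2/b_i$, and let $Y'$ be the new value of $Y$. The increase in $\sum_ib_iN_i$ is a sum of independent terms, each at most $J^{3/2}z$. Its mean is at least $(k/40)\lambda z^2/3=2\Delta$. So it is less than $\Delta$ with probability $\exp(-\Omega(\sqrt{kL/J^3}))$, which is at most $1/w$ for large $C_0$. Hence
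\[
\Pr[Y\ge w-\Delta\mid\cH]\le\Pr[Y'\ge w\mid\cH]+1/w .
\]

The likelihood ratio of the new $N_i$ to the old is $1+\xi_i$, where $\xi_i$ equals $(1-q_i)\epsilon_i/q_i$ at $1$ and $-\epsilon_i$ at $0$. Under the old distribution, $\E\xi_i=0$, $|\xi_i|\le1$ and $\E\xi_i^2\le\epsilon_i^2/q_i\le3\lambda^2z^2$. Thus $\E(1+\xi_i)^4\le1+11\E\xi_i^2\le e^{33\lambda^2z^2}$. By H\"older's inequality,
\[
\Pr[Y'\ge w\mid\cH]\le\Pr[Y\ge w\mid\cH]^{3/4}\,e^{33L/1600}.
\]
Averaging over $\cH$ and using Jensen's inequality bounds the right side by $\delta^{3/4-33/1600}\le w^{-0.7}$, as required.
\end{proof}

\begin{lemma}
\label{lem:few}
If the protocol sends $K$ messages in expectation during the first $n$ rounds, then
\[
\sum_{t\le n}\sum_i\sum_z\frac{\Pr[\text{site $i$ is $z$-tight after round $t$}]}{z}=O\bigl(\sqrt J\,(k+K)\bigr).
\]
\end{lemma}

\begin{proof}
A $z$-tight site satisfies one of the following.
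\begin{itemize}
\item[(a)] $\alpha_i<2z/\sqrt J$.
\item[(b)] $\alpha_i\ge1$ and $\alpha_im_i<2Jz^2$.
\item[(c)] $m_i\le z$ and $m_i\le\alpha_i/J$.
\end{itemize}
To see this when $m_i>z$, take the largest power of two $b$ with $b<m_i$ and $b\le J^{3/2}z$. Then $b\ge z$ and $2b\ge\min\{m_i,J^{3/2}z\}$. Tightness gives $\alpha_i<Jz^2/b$, hence (a) or (b). When $m_i\le z$ and both (a) and (b) fail, we have $\alpha_i\ge2Jz^2/m_i\ge2Jm_i$, which is (c).

For each site, group the rounds $t\le n$ by the value of $t_i$, and call the groups \emph{gaps}. The expected number of gaps over all sites is at most $k+K$. We bound the contribution of each case per gap.

Case (a) holds in at most $3z/\sqrt J$ rounds of a gap. Summing $1/z$ over these rounds and over all scales gives at most $3\sqrt J$.

In case (b), summing $1/z$ over scales gives $O(\sqrt{J/(\alpha_im_i)})$. By the definition of $m_i$, we have $m_i^{-1/2}\le2\E[r_i^{-1/2}\mid\cG]$. So we may replace $m_i$ by $r_i$ in the expectation. If $\alpha_i$ reaches $g$ in a gap, then $r_i\ge g-\alpha_i+1$ throughout that gap, because every round brings an arrival. Since $\sum_{\alpha=1}^g(\alpha(g-\alpha+1))^{-1/2}=O(1)$, the contribution is $O(\sqrt J)$.

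In case (c), summing over scales gives at most $2/m_i$. Condition on the history through the round that starts the gap, which fixes $\sigma=\sigma_i$. Let $X(\alpha)$ count the site's arrivals in the next $\alpha$ rounds. Put $p(\alpha)=\Pr[X(\alpha)<\sigma]$, and let $m(\alpha)$ be the corresponding value of $m_i$. The gap lasts until $\alpha_i=\alpha$ with probability at most $p(\alpha)$. It therefore suffices to show that $\sum_\alpha p(\alpha)/m(\alpha)=O(1)$, where the sum is over $\alpha$ with $p(\alpha)>0$ and $m(\alpha)\le\min\{z^*,\alpha/J\}$. For these $\alpha$,
\begin{equation}
\label{eq:halving}
p(\alpha+m(\alpha))\le p(\alpha)/2,\qquad p(\alpha)=O\bigl(\sqrt{Jm(\alpha)/\alpha}\bigr).
\end{equation}
The first bound holds because every round brings an arrival. For the second, note that
\[
p(\alpha)\le2\Pr[\sigma-m(\alpha)\le X(\alpha)<\sigma].
\]
Choose a burst size $b\in[m(\alpha),2m(\alpha))$. Given all other bursts, at most one value of the number of size-$b$ bursts puts $X(\alpha)$ in this range. That number is Poisson with mean $\alpha/(Jb)$, so each of its values has probability $O(\sqrt{Jb/\alpha})$.

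For each integer $v\ge0$, consider the class of $\alpha$ with $2^{-v-1}<Jm(\alpha)/\alpha\le2^{-v}$. Let $\alpha'$ be its least member. The members in $[\alpha',\alpha'+m(\alpha'))$ have $m(\alpha)\ge m(\alpha')/2$ and $p(\alpha)\le p(\alpha')$. They contribute at most $2p(\alpha')$. Repeat from the next member, at which $p$ has at least halved by (\ref{eq:halving}). The class contributes at most $4p(\alpha')=O(2^{-v/2})$ in all, and these bounds sum to $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $n\ge2w/k$. By Lemma~\ref{lem:many}, each round $t\ge w/k$ and each scale contribute $\Omega(ks\sqrt{kL}/w)$ to the sum in Lemma~\ref{lem:few}. There are $\Omega(J)$ scales, so
\[
k+K=\Omega\Bigl(\frac{nk}{w}\,s\sqrt{kLJ}\Bigr).
\]
The first $n$ rounds contain at most $2nk$ elements in expectation. A protocol using $\mu$ messages per window thus has $K\le\mu_0+2nk\mu/w$. Letting $n\to\infty$ gives $\mu=\Omega(s\sqrt{kLJ})$.
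\end{proof}

The necessity of the product $sk$ for exact samples is due to Cormode et al.\ \cite{cmyz}. We include a short proof so that the separation rests only on the definitions of Section~\ref{sec:model}.

\begin{proposition}
\label{prop:exact}
If $sk\le w$, every protocol with error $0$ uses $\Omega(sk)$ messages per window.
\end{proposition}

\begin{proof}
Give elements to the sites in cyclic order. At a time $t\ge w$, let $r_i\ge1$ be the number of further arrivals at which site $i$ would next speak. By (\ref{eq:hit}), the sample contains one of the $k$ oldest elements with probability at least $sk/(2w)$. In that event, $\sum_i(r_i-1)<k$ almost surely. Otherwise one of finitely many continuations by $k$ arrivals would, with positive probability, cause no message and leave an expired element in the sample. So at least $k/2$ sites have $r_i\le2$, and each of them sends or receives a message during the next $2k$ arrivals. Summing over disjoint blocks of $2k$ arrivals gives at least $sk/8$ messages per window.
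\end{proof}

\section{Sampling Without Feedback}
\label{sec:oneway}

Polling is used only for restarts and for the counters of Section~\ref{sec:counter}. Simpler counters remove the need for both.

\begin{theorem}
\label{thm:oneway}
For $k,s\le w$ and $0<\delta\le1/w$, there is a protocol with error $\delta$ in which the coordinator sends no messages after initialization, and which uses
\[
O\Bigl(s\log w\sqrt{(k+\log(1/\delta))\log(1/\delta)}\Bigr)
\]
messages per window.
\end{theorem}

\begin{proof}
Add idle sites so that $k\ge L$, and run a single instance of the sampler of Section~\ref{sec:sampler} forever. For $j\ge1$, let counter $j$ be the sum of $k$ rounded counters with step $2^j$, one at each site. Redefine $\Delta_j=2^j\sqrt{kL}$. By Hoeffding's inequality, outside a negligible event all counters are accurate at all times in $[t-w,t]$. They are also nondecreasing, so no element older than this is certified. The proof of Lemma~\ref{lem:sample} therefore applies.

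Counter $j$ sends at most $2^{-j}$ messages per arrival in expectation, and it is run with probability $O(s2^j\sqrt{kL}/w)$. Each of the $O(\log w)$ counters thus costs $O(s\sqrt{kL})$ per window. The pools cost $O(sL\log w)$ per window, which is no larger.
\end{proof}

\end{document}
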